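# Spot volatility estimation using delta sequences under unknown endogenous sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the spot variance of a continuous Itô process observed at stopping times generated by an unknown rule. The delta sequence estimator is corrected with heat polynomials of returns and durations. For volatility that is Hölder continuous in mean square, and locally ergodic sampling with all moments finite, we prove a stable central limit theorem for bandwidths up to and including the rate-optimal order. As the degree of the polynomials grows, the variance constant decreases to a number $V$ determined by the local sampling rule. When the log-variance is an independent Brownian motion with volatility $\eta$, the local asymptotic minimax risk over unknown rules is exactly $\eta\sqrt V/2$ at the rate $\delta^{1/4}$, where $\delta$ is the scale of the durations. The constant $V$ is the classical one for exogenous times, and it can be smaller by an arbitrary factor for barrier times. For a Baire-generic continuous barrier, $V=0$. A suitably tuned estimator then has error $o_p(\delta^{1/4})$ for volatility of Brownian regularity.

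**Keywords** Spot volatility · Endogenous sampling · Delta sequences · Heat polynomials · Efficiency bound

**Mathematics Subject Classification** 62M09 · 62G20 · 60G40 · 91G70

**JEL Classification** C13 · C14 · C58

## 1 Introduction

Spot volatility enters jump tests, option prices and estimators of volatility functionals. It is usually measured by averaging squared high-frequency returns near the time of interest. Transaction data, however, do not arrive on a grid fixed in advance. A trade may be triggered by the price move itself, through a mechanism that the statistician does not know. The waiting times then carry information about volatility, and it is not clear how much of it can be used.

Following the kernel results of Foster and Nelson [6] and Kristensen [16], among others, Mancini, Mattiussi and Renò [18, Theorem 2.7] proved a stable central limit theorem for squared returns weighted by a delta sequence. Their observation times are deterministic, and their smoothing error is assumed negligible. On a regular grid of mesh $\delta$, with semimartingale volatility, the optimal rate $\delta^{1/4}$ is reached by Jacod and Protter [13] and Figueroa-López and Li [4]. Figueroa-López and Wu [5] reach it for two-sided kernels with leverage and jumps. The last two papers also identify the double exponential kernel as the best kernel. Boniece et al. [2] treat jumps of infinite variation.

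For endogenous times, the literature has concentrated on integrated volatility. Fukasawa [8, 9] and Li et al. [17] obtain limit laws for realized variance that depend on the third and fourth moments of returns. The duration estimators of Andersen et al. [1] and Hong et al. [12] use a known barrier. Renault et al. [20] derive efficiency bounds with unequally spaced random times. We know of no published efficiency bound for an unknown endogenous rule.

This paper determines such a bound for spot volatility and constructs estimators that approach it. Whatever the rule, heat polynomials of the return and the accumulated variance are martingales up to a negligible drift, so each of them supplies a moment condition. We combine these conditions locally. We then show that, in a local minimax sense, they exhaust the available information. Finally, we show that this information can be infinite.

Several tools are borrowed. Optimal weighting is due to Hansen [11], and the use of more and more moments to reach an efficiency bound goes back to Chamberlain [3]. Moment conditions for returns over random durations appear in Renault and Werker [21]. The example with infinite information is inspired by the singular parabolic measures of Kaufman and Wu [15], and it uses a case of the Runge theorem of Jones [14].

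Section 2 introduces the estimator and proves its limit theory under local ergodicity of the sampling. Section 3 gives the exact local minimax risk for Brownian log-variance, and exhibits schemes for which the rate $\delta^{1/4}$ is beaten. Section 4 compares the result with the realized estimator, and Section 5 concludes. Proofs are in Appendix A.

## 2 Spot volatility estimation at stopping times

We work on a filtered probability space satisfying the usual conditions and fix $\bar t\in(0,T)$.

**Assumption 2.1** The log-price satisfies $dX_t=\mu_t\,dt+\sigma_t\,dW_t$ on $[0,T]$, where $\mu$ and $\sigma\ge0$ are adapted and càdlàg, and $\sigma_{\bar t}>0$ a.s. There are $\Gamma>0$ and events $\Omega_j\uparrow\Omega$ such that, for $s,s'$ in a fixed neighborhood of $\bar t$,
$$\mathrm E\big[1_{\Omega_j}|\sigma_s^2-\sigma_{s'}^2|^2\big]\le C_j|s-s'|^\Gamma .$$

This allows leverage, rough volatility and volatility jumps. It implies that $\sigma$ is a.s. continuous at $\bar t$.

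Define the heat polynomials by $\sum_{k\ge0}P_k(x,t)z^k/k!=e^{zx-z^2t/2}$. Thus $P_1=x$, $P_2=x^2-t$ and $P_3=x^3-3xt$. They solve $\mathcal LP_k=0$, where $\mathcal L=\partial_t+\frac12\partial_x^2$. Let $\mathcal H$ be the span of $\{P_k:k\ge1\}$, and put $\dot h=-t\,\partial_th$.

**Definition 2.2** A *rule* is a stopping time $\tau$, with positive mean and all moments finite, of the filtration generated by a Brownian motion $B$ and an independent uniform variable known at time 0. Write $\pi(\varphi)=\mathrm E\varphi(B_\tau,\tau)$. The *information* and the *variance constant* of the rule are
$$I(\tau)=\sup_{h\in\mathcal H\setminus\{0\}}\frac{\pi(\dot h)^2}{\pi(h^2)}=\sup_{h\in\mathcal H}\big(2\pi(\dot h)-\pi(h^2)\big),\qquad V(\tau)=\frac{\mathrm E\tau}{I(\tau)} .$$

For $m\ge2$, let $\mathbf P=(P_1,\dots,P_m)^\top$ and
$$G=\frac{\pi(\mathbf P\mathbf P^\top)}{\mathrm E\tau},\qquad d=\frac{\pi(\dot{\mathbf P})}{\mathrm E\tau},\qquad V_m(\tau)=\frac1{d^\top G^{-1}d}.$$
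The matrix $G$ is always invertible (see Appendix A). The number $V_m$ is obtained by restricting the supremum to the span of $P_1,\dots,P_m$, so $V_m\downarrow V$.

At stage $n$, we observe $X$ at finitely many stopping times $0=t_0<t_1<\dots<t_N=T$, where $N$ may be random. Let $\delta=\delta_n\to0$ be deterministic, and set
$$\Delta_i=t_i-t_{i-1},\qquad \Delta X_i=X_{t_i}-X_{t_{i-1}},\qquad D_i=\Delta_i/\delta,\qquad Y_i=\Delta X_i/\sqrt\delta .$$

**Assumption 2.3** (i) Put $D(s)=D_i$ for $s\in(t_{i-1},t_i]$. Then $\sup_{n,s}\mathrm E[1_{\Omega_j}D(s)^p]<\infty$ for all $j,p$.

(ii) There is a random law $\pi$, a.s. that of $(B_\tau,\tau)$ for some rule $\tau$, with the following property. For all deterministic intervals $J_n$ shrinking to $\bar t$ with $|J_n|/\delta\to\infty$, and all polynomials $\varphi$ with $\varphi(0,0)=0$,
$$\frac{\delta}{|J_n|}\sum_{t_{i-1}\in J_n}\varphi(Y_i,D_i)\xrightarrow{\ \mathrm P\ }\nu(\varphi):=\frac1{\mathrm E\tau}\int\varphi(\sigma_{\bar t}x,t)\,d\pi(x,t).$$
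Here $\mathrm E\tau=\int t\,d\pi$. We call $\tau$ the *local rule*.

*Example 1 (Sampling schemes)* A deterministic grid as in [18], whose quadratic variation of time $H$ is $C^1$ near $\bar t$ with $H'(\bar t)>0$, has $\tau\equiv H'(\bar t)$. Independent Poisson times have an exponential $\tau$, independent of $B$. If $\inf\sigma>0$ and an observation occurs whenever the return leaves $\sqrt\delta\,(-a,b)$, then $\tau$ is the exit time of $B$ from $(-a,b)/\sigma_{\bar t}$. Lemma A.3 gives a criterion for checking Assumption 2.3.

**Assumption 2.4** The delta sequence is $f_n(x)=\ell^{-1}K_n(x/\ell)$, where $\ell=\ell_n\to0$ and $\delta/\ell\to0$. Moreover:

(i) There is $K$ with $\int K=1$ such that, for a.e. $u$, we have $K_n(u_n)\to K(u)$ whenever $u_n\to u$.

(ii) $|K_n(u)|\le\bar K(|u|)$ for a bounded nonincreasing $\bar K$ with $\int_0^\infty(1+u^{\Gamma/2})\bar K(u)\,du<\infty$.

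*Example 2 (Delta sequences)* The indicator, Epanechnikov, Gaussian and double exponential kernels satisfy Assumption 2.4. So does the Fejér sequence of order $1/\ell-1$ when $\Gamma<2$.

Let $w_i=f_n(t_{i-1}-\bar t)$. We start from the normalized estimator of [18, (2.14)],
$$\widetilde\sigma_n^2=\frac{\sum_iw_i(\Delta X_i)^2}{\sum_iw_i\Delta_i}.$$
With $Z_i=(Y_i/\widetilde\sigma_n,D_i)$, put
$$\widehat e=\delta\sum_iw_i\mathbf P(Z_i),\qquad \widehat d=\delta\sum_iw_i\dot{\mathbf P}(Z_i),\qquad \widehat G=\delta\sum_iw_i\mathbf P(Z_i)\mathbf P(Z_i)^\top .$$
The corrected estimator is
$$\widehat\sigma^2_{n,m}=\widetilde\sigma_n^2\left(1+\frac{\widehat d^{\,\top}\widehat G^{-1}\widehat e}{\widehat d^{\,\top}\widehat G^{-1}\widehat d}\right).\tag{2.1}$$
It is set to zero when undefined, an event of vanishing probability. It does not involve the rule. By homogeneity of the $P_k$, it does not depend on the value used for $\delta$ either.

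Write $r_n=\sqrt{\delta/\ell}$, and denote the smoothing error by
$$R_n=\int_0^Tf_n(s-\bar t)(\sigma_s^2-\sigma_{\bar t}^2)\,ds .$$
The symbol $\mathbf{MN}$ denotes a mixed normal law.

**Theorem 2.5** *Let Assumptions 2.1, 2.3 and 2.4 hold, and fix $m\ge2$.*

(i) *If $\ell^{1+\Gamma}=O(\delta)$, then $R_n=O_p(\ell^{\Gamma/2})$ and, stably in law,*
$$r_n^{-1}\big(\widehat\sigma^2_{n,m}-\sigma_{\bar t}^2-R_n\big)\longrightarrow\mathbf{MN}\Big(0,\;V_m(\tau)\,\sigma_{\bar t}^4\int K^2\Big).$$
*Moreover, $1/(\widehat d^{\,\top}\widehat G^{-1}\widehat d)\to V_m(\tau)$ in probability.*

(ii) *Suppose that $\Gamma=1$, that $\ell/\sqrt\delta\to\lambda\in(0,\infty)$, and that*
$$\sigma_t^2=\sigma_0^2+\int_0^t\beta_s\,dW_s+\int_0^t\beta'_s\,dW'_s+J_t .$$
*Here $W'$ is a Brownian motion of the filtration, independent of $W$. The processes $\beta,\beta'$ are adapted, càdlàg and a.s. continuous at $\bar t$, and $|x|^{-1/2}(J_{\bar t+x}-J_{\bar t})\to0$ in probability as $x\to0$. Then, stably in law,*
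$$\delta^{-1/4}\big(\widehat\sigma^2_{n,m}-\sigma_{\bar t}^2\big)\longrightarrow\mathbf{MN}\Big(0,\;\frac{V_m(\tau)\sigma_{\bar t}^4}{\lambda}\int K^2+\lambda(\beta_{\bar t}^2+\beta_{\bar t}'^2)\int L^2\Big),$$
*where $L(u)=\int_u^\infty K$ for $u>0$ and $L(u)=-\int_{-\infty}^uK$ for $u\le0$.*

The condition on $J$ holds for the drift and jump parts of an Itô semimartingale under the usual local boundedness conditions, such as those of [5].

*Remark 2.6 (Earlier limit theorems)* For $\tau\equiv H'(\bar t)$ we have $V_m=2H'(\bar t)$. Part (i) with $\ell^{1+\Gamma}=o(\delta)$ then gives the variance in [18, Theorem 2.7], and part (ii) on a regular grid gives that in [5, Theorem 2.1]. We do not treat boundary points, discontinuities of $H'$ at $\bar t$, or the Dirichlet sequence.

*Remark 2.7 (Leverage)* Endogenous times can correlate the sampling error of $\widetilde\sigma_n^2$ with returns, and hence with the smoothing error. The inclusion of $P_1$ removes this correlation. This is why part (ii) has no cross term.

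## 3 Efficiency when the rule is unknown

We now ask whether any other estimator can do better, and how small $V$ can be.

### 3.1 The local minimax risk

Consider the model
$$X_t=\int_0^t\sigma_s\,dW_s,\qquad \log\sigma_t^2=\eta W'_t,\qquad\eta>0,\tag{3.1}$$
where $W$ and $W'$ are independent. The initial $\sigma$-field contains an independent sequence of i.i.d. uniform variables $U_i$.

Fix $(\delta_n)$ and a rule $\tau$. Let $\mathcal S_j(\tau)$ be the set of sampling schemes that satisfy Assumption 2.3 with a nonrandom local rule $\tau'$ such that
$$\big|\mathrm E[B_{\tau'}^a\tau'^b]-\mathrm E[B_\tau^a\tau^b]\big|\le1/j\qquad\text{for all integers }a,b\ge0\text{ with }a+b\le j .$$
An estimator $\widehat c_n$ is any measurable function of the observations $(t_i,X_{t_i})_i$. Its truncated relative risk is
$$\mathcal R_{n,M}=\mathrm E\Big[\big(\delta^{-1/2}(\widehat c_n/\sigma_{\bar t}^2-1)^2\big)\wedge M\Big].$$

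**Theorem 3.1** *In model (3.1), let $\tau$ be any rule. For every $j$, there is a scheme in $\mathcal S_j(\tau)$ under which every sequence of estimators satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_{n,M}\ge\tfrac12\eta\sqrt{V(\tau)}-1/j .$$
*Furthermore,*
$$\lim_{j\to\infty}\ \inf_{(\widehat c_n)}\ \sup_{\mathcal S_j(\tau)}\ \lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_{n,M}=\tfrac12\eta\sqrt{V(\tau)} .\tag{3.2}$$
*This value is approached, as $m\to\infty$, by (2.1) with $K(u)=\frac12e^{-|u|}$ and $\ell=\sqrt{V_m(\tau)\delta}/\eta$.*

No regularity of $\tau$ is required. The law of $(B_\tau,\tau)$ may, for instance, be carried by a fractal curve.

### 3.2 Beating the rate $\delta^{1/4}$

Let $\mathcal B$ be the set of strictly positive continuous functions on $[0,1]$, with the uniform topology. For $b\in\mathcal B$, define
$$\tau_b=1\wedge\inf\{t:|B_t|\ge b(t)\}.$$
The corresponding scheme uses a moving barrier, scaled by the returns already observed:
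$$t_i=T\wedge(t_{i-1}+\delta)\wedge\inf\Big\{t>t_{i-1}:|X_t-X_{t_{i-1}}|\ge\sqrt\delta\,\varsigma_i\,b\Big(\frac{t-t_{i-1}}\delta\Big)\Big\},\tag{3.3}$$
where
$$\varsigma_i^2=\delta+\delta^{-1/3}\sum_{l<i:\ t_l>t_{i-1}-\delta^{1/3}}(\Delta X_l)^2 .$$

**Theorem 3.2** (i) *The set $\{b\in\mathcal B:V(\tau_b)=0\}$ is a dense $G_\delta$ subset of $\mathcal B$.*

(ii) *Under Assumption 2.1, for every $b\in\mathcal B$, the scheme (3.3) satisfies Assumption 2.3 with local rule $\tau_b$. The number of observations in $J_n$ is $(1+o_p(1))|J_n|/(\delta\,\mathrm E\tau_b)$.*

(iii) *Let Assumptions 2.1 and 2.3 hold with $V(\tau)=0$ a.s. Then there are deterministic $m_n$ and $\ell_n$ such that, with the double exponential kernel,*
$$\widehat\sigma^2_{n,m_n}-\sigma_{\bar t}^2=o_p\big(\delta^{\Gamma/(2\Gamma+2)}\big).$$
*For $\Gamma=1$, the error is $o_p(\delta^{1/4})$.*

By part (ii), the gain does not come from sampling more often. The tuning sequences in part (iii) may depend on the model and the scheme, and we obtain no explicit rate beyond the stated $o_p$.

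## 4 Relation to the realized estimator

The proof of Theorem 2.5(i) also gives its limit for $\widetilde\sigma_n^2$, with $V_m$ replaced by
$$V_{\rm RV}=\frac{2\,\mathrm EB_\tau^4}{3\,\mathrm E\tau}>0 .$$
In particular, the uncorrected estimator does not benefit from Theorem 3.2.

**Proposition 4.1** (i) *For every rule, $V_2=V_{\rm RV}-\frac49(\mathrm EB_\tau^3/\mathrm E\tau)^2$.*

(ii) *If $\tau$ is independent of $B$, then $V=V_{\rm RV}=2\,\mathrm E\tau^2/\mathrm E\tau$.*

(iii) *If $\tau$ is the exit time from $(-a,b)$, then $I(\tau)$ equals the Fisher information about $\log\sigma^2$, at constant volatility $\sigma=1$, in one observation with known barriers. For $a=1$ and $b\to\infty$, we have $V_2/V\to\infty$.*

The constant $V_2$ is the local counterpart of the conditional variance in [8, 9, 17]. Part (iii) shows that higher degrees can improve on it by an arbitrary factor. It also shows that not knowing the barriers costs nothing in the variance constant as $m\to\infty$.

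Part (ii) and Theorem 3.1 explain the quadratic variation of time in [18]. At exogenous times, it cannot be removed by an estimator that must also perform well under nearby endogenous rules.

## 5 Conclusions

We have extended the central limit theorem for delta sequences to locally ergodic endogenous sampling and to rate-optimal bandwidths, and we have lowered its variance by a heat polynomial correction. For Brownian log-variance, the resulting constant is locally minimax among all estimators. For generic continuous barriers it vanishes, and the usual rate is beaten.

The price has been assumed continuous and observed without noise. Jumps, noise, data-driven choices of $m$ and $\ell$, and the exact rate when $V=0$ remain open here.

## Appendix A: Proofs

We write $c=\sigma_{\bar t}^2$ and $\mathcal L^*=\partial_t-\frac12\partial_x^2$, and we let $\gamma_t$ be the $N(0,t)$ density. The constants $C$ and $q$ may change from line to line.

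For $h\in\mathcal H$, Itô's formula gives
$$\pi(h)=0,\qquad\pi(h^2)=\mathrm E\int_0^\tau(\partial_xh)^2(B_t,t)\,dt .$$
The process $(B_t,t)$ spends no time in the zero set of a nonzero polynomial. Hence $\pi(h^2)>0$ for $h\ne0$, and $G$ is invertible. Note also that $d_1=0$ and $d_2=1$.

For Theorem 2.5, it suffices to prove each convergence in probability on each $\Omega_j$. We shrink these events so that $\mu,\sigma$, and $\beta,\beta'$ when present, are bounded on them. We write $\|\cdot\|_p$ for the $L^p$ norm on $\Omega_j$.

Use the local time variable $u$ given by $s=\bar t+\ell u$. Random functions of $u$ are zero unless $s\in(0,T]$. For $s\in(t_{i-1},t_i]$, set $u_-=u_{i-1}=(t_{i-1}-\bar t)/\ell$, $Y=Y_i$, $D=D_i$, and
$$y=\delta^{-1/2}\int_{t_{i-1}}^s\sigma\,dW,\qquad a=\delta^{-1}\int_{t_{i-1}}^s\sigma^2,\qquad\xi=1+D_i+\sup_{(t_{i-1},t_i]}|y| .$$
Let $y_i,a_i,\xi_i$ be the values at $s=t_i$.

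On $\{l-1<D\le l\}$, the supremum in $\xi$ is at most $\delta^{-1/2}$ times the oscillation of $\int\sigma\,dW$ on $[s-l\delta,s+l\delta]\cap[0,T]$. Apply the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities and sum over $l$. By Assumption 2.3(i),
$$\sup_{n,u}\|\xi(u)\|_p<\infty\quad\text{for all }p .$$

Call $(\kappa_n)$ *admissible* if it converges to some $\kappa$ as in Assumption 2.4(i) and has a bounded integrable envelope $\bar\kappa(|u|)$ with $\bar\kappa$ nonincreasing. The sequences $K_n$ and $K_n^2$ are admissible, as are indicators of bounded intervals.

Put $\kappa_n^-(u)=\kappa_n(u_-)$. Since $|u-u_-|\le\delta D/\ell$, for any $q$ we have $\|\kappa_n^-(u)\|_p\le\bar\kappa(|u|/2)+C(1+|u|)^{-q}$. Dominated convergence gives
$$\int\|\kappa_n^--\kappa\|_p\,du\to0,\qquad\int(1+|u|^{\Gamma/2})\|K_n^--K\|_p\,du\to0 .\tag{A.1}$$

The process $\rho_n(u)=\ell^{-\Gamma/2}(\sigma_s^2-c)$ satisfies $\|\rho_n(u)\|_2\le C|u|^{\Gamma/2}$ for all $u$. On compact sets and for large $n$, it also satisfies $\|\rho_n(u)-\rho_n(v)\|_2\le C|u-v|^{\Gamma/2}$.

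We say that $\zeta_n(u)$ *has mean* $\bar\zeta$ if $\sup_{n,u}\|\zeta_n(u)\|_p<\infty$ for all $p$ and $\int_u^v\zeta_n\to(v-u)\bar\zeta$ in probability for all $u<v$. Finally, put
$$Q^c(x,t)=Q(x,ct),\qquad S_n(\kappa_n,Q)=\frac\delta\ell\sum_i\kappa_n(u_{i-1})Q(Y_i,D_i).$$

**Lemma A.1** (i) *If $\zeta_n$ has mean $\bar\zeta$ and $\int\|\omega_n-\kappa\|_2\,du\to0$ for a deterministic $\kappa\in L^1$, then $\int\omega_n\zeta_n\to\bar\zeta\int\kappa$ in probability. Also,*
$$\int K_n^-\rho_n\zeta_n=\bar\zeta\int K_n\rho_n+o_p(1).$$

(ii) *For a polynomial $Q$, the process $Q(Y,D)$ has mean $\nu(tQ)$.*

(iii) *If moreover $Q(0,0)=0$, then $\sigma_s^2(\mathcal LQ)(y,a)$ has mean $\nu(Q^c)$. For admissible $(\kappa_n)$, we have $S_n(\kappa_n,Q)\to\nu(Q)\int\kappa$ in probability.*

*Proof* (i) By Fatou's lemma, $\bar\zeta$ has all moments on $\Omega_j$. For the first claim, replace $\omega_n$ by $\kappa$, and then $\kappa$ by a compactly supported step function. The errors are arbitrarily small in $L^1$.

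For the second claim, use (A.1) and Hölder's inequality to replace $K_n^-$ and $K_n$ by such a step function. Then freeze $\rho_n$ on the cells of a fine partition. What remains is a finite linear combination of terms $\rho_n(u)\int_u^v(\zeta_n-\bar\zeta)$, each of which is $o_p(1)$.

(ii) The integral $\int_u^vQ(Y,D)$ differs from $S_n(1_{[u,v)},tQ)$ by two boundary terms of order $O_p(\delta/\ell)$. Apply Assumption 2.3(ii).

(iii) Let $\zeta_n=\sigma_s^2(\mathcal LQ)(y,a)$. Itô's formula on each sampling interval gives
$$\frac\delta\ell\sum_i\kappa_n(u_{i-1})Q(y_i,a_i)=\int\kappa_n^-\zeta_n\,du+\frac{\sqrt\delta}\ell\int_0^T\kappa_n^-\,\partial_xQ(y,a)\,\sigma\,dW .$$
The last term has quadratic variation $O_p(\delta/\ell)$. Furthermore,
$$|Y_i-y_i|\le C\sqrt\delta D_i,\qquad a_i-cD_i=\delta^{-1}\int_{t_{i-1}}^{t_i}(\sigma_s^2-c)\,ds .\tag{A.2}$$
So the left side differs from $S_n(\kappa_n,Q^c)$ by at most $C\int|\kappa_n^-|\xi^q(\sqrt\delta+|\sigma_s^2-c|)\,du=o_p(1)$.

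Taking $\kappa_n=1_{[u,v)}$ and using Assumption 2.3(ii) shows that $\zeta_n$ has mean $\nu(Q^c)$. Part (i) then gives $S_n(\kappa_n,Q^c)\to\nu(Q^c)\int\kappa$. Applying this to monomials proves the last claim. □

**Lemma A.2** *Let $M_n=\int_0^T\phi_n\,d\mathbf W$, where $\mathbf W$ is a vector Brownian motion and $\phi_n$ is predictable and matrix valued. Suppose that, in probability, $\int_0^T\phi_n\phi_n^\top\to\Sigma$ and $\int_{|s-\bar t|>\varepsilon}|\phi_n|^2\to0$ for every $\varepsilon>0$. Then $M_n\to\mathbf{MN}(0,\Sigma)$ stably.*

*Proof* By the Cramér–Wold device, we may take $M_n$ scalar. Stop it when its quadratic variation reaches a constant $A$. Then $\mathcal E_n=\exp(\mathrm iM_n+\frac12\langle M_n\rangle)$ is a bounded martingale.

For a bounded variable $F$, let $\int z\,d\mathbf W$ be the Kunita–Watanabe projection of $\mathrm E[F|\mathcal F_t]$. Then
$$|\mathrm E[F\mathcal E_n(T)]-\mathrm EF|\le e^{A/2}\,\mathrm E\int_0^T|\phi_n||z|\,ds .$$
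Split the integral at $|s-\bar t|=\varepsilon$ and use Cauchy–Schwarz. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the bound tends to zero.

Now replace $F$ by $Fe^{-\Sigma/2}1_{\{\Sigma<A\}}$. On $\{\Sigma<A\}$, the stopping is active with vanishing probability. Thus $\mathrm E[F1_{\{\Sigma<A\}}e^{\mathrm iM_n}]\to\mathrm E[F1_{\{\Sigma<A\}}e^{-\Sigma/2}]$. Let $A\to\infty$. □

*Proof of Theorem 2.5* Write $\tilde c=\widetilde\sigma_n^2$. Lemma A.1(iii) gives $S_n(K_n,t)\to1$ and $\tilde c\to c$. Applied to each monomial, it then gives $\widehat G\to G$ and $\widehat d\to d$. Also, $R_n=\ell^{\Gamma/2}\int K_n\rho_n=O_p(\ell^{\Gamma/2})=O_p(r_n)$.

Define
$$N_k=\frac\delta\ell\sum_iK_n(u_{i-1})P_k(y_i,a_i)=r_n\,\ell^{-1/2}\int_0^TK_n^-\,\partial_xP_k(y,a)\,\sigma\,dW .$$
Since $\mathcal L(P_kP_l)=\partial_xP_k\,\partial_xP_l$, Lemma A.1 yields
$$r_n^{-2}\langle N_k,N_l\rangle_T=\int(K_n^-)^2\sigma_s^2\,\mathcal L(P_kP_l)(y,a)\,du\longrightarrow c^{(k+l)/2}G_{kl}\int K^2 .$$
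The contribution of $|u|>\varepsilon/\ell$ vanishes by (A.1). By Lemma A.2, the vector $(r_n^{-1}c^{-k/2}N_k)_{k\le m}$ converges stably to $\mathbf{MN}(0,G\int K^2)$.

Next, Taylor's formula and (A.2) give
$$P_k(Y_i,cD_i)=P_k(y_i,a_i)-(\partial_tP_k)(Y_i,cD_i)(a_i-cD_i)+O\big(\xi_i^q(\sqrt\delta D_i+(a_i-cD_i)^2)\big).$$
By Cauchy–Schwarz, the weighted sum of the remainders is at most
$$C\int|K_n^-|\,\xi^q\big(\sqrt\delta+\ell^{\Gamma/2}|\rho_n|\,|\sigma_s^2-c|\big)\,du .$$
This is $o_p(r_n)$. Indeed, $\|\sigma_s^2-c\|_4\to0$ boundedly for each $u$, so Hölder's inequality and dominated convergence apply.

By Lemma A.1(i) and (ii), the weighted sum of the linear terms is $c^{k/2-1}d_kR_n+o_p(\ell^{\Gamma/2})$. Therefore
$$S_n(K_n,P_k^c)=N_k+c^{k/2-1}d_kR_n+o_p(r_n).\tag{A.3}$$
For $k=2$, the left side is $(\tilde c-c)S_n(K_n,t)$. Hence
$$\tilde c-c=N_2+R_n+o_p(r_n)=O_p(r_n).\tag{A.4}$$

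Expand the polynomial $v\mapsto S_n(K_n,P_k^v)$ at $v=c$ and use (A.3). This gives
$$\widehat e_k=\tilde c^{-k/2}S_n(K_n,P_k^{\tilde c})=c^{-k/2}N_k+d_k\,\frac{R_n+c-\tilde c}c+o_p(r_n).$$
Put $\alpha=V_mG^{-1}d$, so that $\alpha^\top d=1$ and $\alpha^\top G\alpha=V_m$. Substitution in (2.1) gives
$$\widehat\sigma^2_{n,m}-c-R_n=c\sum_{k\le m}\alpha_kc^{-k/2}N_k+o_p(r_n).\tag{A.5}$$
This proves (i).

For (ii), note that $\ell^{-1/2}(J_s-J_{\bar t})$ is the difference between $\rho_n(u)$ and a normalized martingale increment. Its $L^2$ norm is thus at most $C|u|^{1/2}$. It tends to zero in probability, and hence in $L^1$, so its contribution to $\int K_n\rho_n$ vanishes. Integration by parts now gives
$$\ell^{-1/2}R_n=\ell^{-1/2}\int_0^TL_n(u)\,(\beta\,dW+\beta'\,dW')+o_p(1),$$
where $L_n$ is built from $K_n1_{\{0<s\le T\}}$ as $L$ is built from $K$. By Minkowski's inequality,
$$\|L_n-L\|_{L^2}\le\int|K_n1_{\{0<s\le T\}}-K|\,|u|^{1/2}\,du\to0 .$$
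So we may replace $L_n$ by $L$.

The resulting martingale has limiting quadratic variation $(\beta_{\bar t}^2+\beta_{\bar t}'^2)\int L^2$. Its covariation with $r_n^{-1}N_k$ is
$$\int K_n^-L\,\beta_s\sigma_s\,\partial_xP_k(y,a)\,du\longrightarrow\frac{\beta_{\bar t}}{\sigma_{\bar t}}\,c^{(k+1)/2}G_{1k}\int KL .$$
Here we used continuity at $\bar t$, Lemma A.1, and $\partial_xP_k=\mathcal L(P_1P_k)$. Lemma A.2 gives joint stable convergence. Since $\sum_k\alpha_kG_{1k}=V_md_1=0$, the limit of (A.5) is conditionally independent of the limit of the smoothing error. Part (ii) follows. □

In the next lemma, $(\mathcal G_i)$ is a filtration to which $(t_i,Y_i)$ is adapted, and $\mathrm E_{i-1}=\mathrm E[\,\cdot\,|\mathcal G_{i-1}]$. Durations are taken before the last one is cut at $T$.

**Lemma A.3** (i) *Suppose that $\Omega_j\in\mathcal G_0$ and that, on $\Omega_j$, we have $\mathrm E_{i-1}D_i^p\le C_{j,p}$ for all $p$ and $\mathrm E_{i-1}[D_i\wedge1]\ge1/C_j$. Then, on $\Omega_j$, the expected number of observations in an interval of length $\delta$ is bounded, and Assumption 2.3(i) holds.*

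(ii) *Suppose that Assumption 2.3(i) holds and that, for all $J_n$ as in Assumption 2.3 and all polynomials $\varphi$,*
$$\max_{t_{i-1}\in J_n}\Big|\mathrm E_{i-1}\varphi(Y_i,D_i)-\int\varphi(\sigma_{\bar t}x,t)\,d\pi\Big|\xrightarrow{\ \mathrm P\ }0 .$$
*Then Assumption 2.3(ii) holds, and the number $N_n$ of these indices satisfies $\delta N_n/|J_n|\to1/\mathrm E\tau$ in probability.*

*Proof* (i) The sum of $D_i\wedge1$ over the $t_{i-1}$ in an interval of length $\delta$ is at most 2. This bounds the expected count. If $t_{i-1}\in[s-(l+1)\delta,s-l\delta)$ and $t_i\ge s$, then $D_i\ge l$. Conditioning and Markov's inequality give $\mathrm E[1_{\Omega_j}D(s)^p]\le C\sum_{l\ge0}(1+l)^{-2}$.

(ii) We have $\sum D_i=|J_n|/\delta+O_p(1)$. Stop when the relevant conditional second moments exceed a large constant. Any fixed number of durations then has a tight sum, so $N_n\to\infty$ in probability. The Hájek–Rényi inequality for martingales gives
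$$N_n^{-1}\sum\big(\varphi(Y_i,D_i)-\mathrm E_{i-1}\varphi(Y_i,D_i)\big)\to0 .$$
Hence $N_n^{-1}\sum\varphi(Y_i,D_i)\to\int\varphi(\sigma_{\bar t}x,t)\,d\pi$. Divide by the same relation for $\varphi=t$. □

The next lemma constructs the least favorable rules.

**Lemma A.4** *Let $\tau$ be a rule and $0<\varepsilon<1$. There is a rule $\tau'$ whose joint moments with $B_{\tau'}$ tend to those of $(B_\tau,\tau)$ as $\varepsilon\to0$, with the following properties.*

(i) *The law $\pi'$ of $(B_{\tau'},\tau')$ has a smooth positive density $p$ on $\mathbb R\times(0,\infty)$, and $\iint(1+t^2)t^2(\partial_tp)^2/p<\infty$.*

(ii) *For each $\psi\in C_c^\infty(\mathbb R\times(0,\infty))$, there are $\theta_0>0$ and rules $\tau_\theta$, $|\theta|\le\theta_0$, measurable in $\theta$, with densities $p_\theta=p+\theta\mathcal L^*\psi$.*

(iii) *With $\mathsf s_\psi=1+(t\,\partial_tp+\mathcal L^*\psi)/p$, we have $\inf_\psi\pi'(\mathsf s_\psi^2)\le I(\tau)+C\varepsilon$, where $C$ depends only on $\tau$.*

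*Proof* Let $R$ be an independent time with density
$$f_R(t)=\sum_{l\ge1}\omega_l\,l^{-1}e^{-t/l},\qquad\omega_l\propto\mathrm P(\tau+2>l-1)^{1/2}.$$
It has all moments and does not depend on $\varepsilon$. Let $S\in[\varepsilon,2\varepsilon]$ be independent, with a density $f_S$ whose square root is smooth on $\mathbb R$. Take $\tau'=\tau+S$ with probability $1-\varepsilon$, and $\tau'=R$ with probability $\varepsilon$. The moments converge as claimed, and $p=(1-\varepsilon)p^{(1)}+\varepsilon p^{(0)}$ with
$$p^{(1)}(x,t)=\mathrm E\big[f_S(t-\tau)\gamma_{t-\tau}(x-B_\tau)\big],\qquad p^{(0)}(x,t)=f_R(t)\gamma_t(x).$$
Denote the corresponding laws by $\pi_1$ and $\pi_0$.

(i) The expression $(\partial_tp)^2/p$ is convex under mixing. The integral is at most $C_\varepsilon(1+\tau)^4$ for a component of $p^{(1)}$, and at most $Cl^2$ for the $l$th component of $p^{(0)}$. Both bounds are integrable under the mixing laws.

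(ii) Put $u_0(x,t)=\mathrm P(R>t)\gamma_t(x)$, so that $\mathcal L^*u_0=-p^{(0)}$. For small $|\theta|$, the functions
$$u_\theta=u_0-\theta\psi/\varepsilon,\qquad\Lambda_\theta=\frac{p^{(0)}+\theta\mathcal L^*\psi/\varepsilon}{u_\theta}$$
are smooth and positive, and $\Lambda_\theta$ is bounded. We have $\mathcal L^*u_\theta=-\Lambda_\theta u_\theta$, and $u_\theta=u_0$ for small $t$.

By the Feynman–Kac formula, $u_\theta$ is the density of Brownian motion killed at rate $\Lambda_\theta(B_t,t)$. The position and time of killing therefore have density $\Lambda_\theta u_\theta=p^{(0)}+\theta\mathcal L^*\psi/\varepsilon$. Use this killing time in place of $R$.

(iii) We first compare $I(\tau')$ with $I(\tau)$. For $h=\sum c_kP_k\in\mathcal H$, optional stopping and orthogonality of Hermite polynomials give
$$\pi_1(h^2)\ge\pi(h^2),\qquad\pi_1(\dot h)=\pi(\dot h)+c_2\mathrm ES,\qquad\pi_0(h^2)\ge2c_2^2\mathrm ER^2,\qquad\pi_0(\dot h)=c_2\mathrm ER .$$
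Therefore
$$2\pi'(\dot h)-\pi'(h^2)\le I(\tau)+\varepsilon\big((4+2\mathrm ER)|c_2|-2c_2^2\mathrm ER^2\big),$$
and so $I(\tau')\le I(\tau)+C\varepsilon$.

Next we prove that
$$\pi'(h^2)\le C\pi_0(h^2)\qquad\text{for }h\in\mathbb R\oplus\mathcal H .\tag{A.6}$$
Nelson's hypercontractive inequality [19] states that multiplying the $k$th Hermite coefficient by $3^{-k/2}$ is a contraction from Gaussian $L^2$ to $L^4$. In our notation, $\|h(B_l,l)\|_{L^4}\le\|h(B_{3l},3l)\|_{L^2}$. Split according to $\{l-1<\tau+S\le l\}$ and use the Cauchy–Schwarz and Doob inequalities. This gives
$$\pi_1(h^2)\le C\sum_l\omega_l\,\mathrm Eh(B_{3l},3l)^2\le Ce^3\,\pi_0(h^2),$$
where the last step uses that $\mathrm Eh(B_t,t)^2$ is nondecreasing. Thus (A.6) holds.

Now let $\varphi\in L^2(\pi')$ be orthogonal to all the functions $\mathcal L^*\psi/p$. Then $\iint\varphi\,\mathcal L^*\psi=0$, and $\varphi\in L^2(\pi_0)$. By a cutoff in $x$, this identity extends to
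$$\psi=\chi(t)\,\partial_x^k\gamma_t(x)=(-1)^k\chi(t)\,t^{-k}P_k\gamma_t,\qquad\chi\in C_c^\infty(0,\infty).$$
For these functions, $\mathcal L^*\psi=\chi'\,\partial_x^k\gamma_t$. Hence each Hermite coefficient $(k!\,t^k)^{-1}\int\varphi P_k\gamma_t\,dx$ is a.e. equal to a constant $c_k$.

By Parseval's identity, $\varphi=\sum_{k\ge0}c_kP_k$ in $L^2(\pi_0)$. By (A.6) and $\pi'\ll\pi_0$, the series also converges to $\varphi$ in $L^2(\pi')$.

Finally, $\mathsf s_0=\partial_t(tp)/p$. Integration by parts gives $\pi'(h\mathsf s_0)=\pi'(\dot h)$ for $h\in\mathbb R\oplus\mathcal H$, and the constants are orthogonal to $\mathcal H$. It follows that $|\pi'(\varphi\mathsf s_0)|\le\sqrt{I(\tau')}\,\|\varphi\|_{L^2(\pi')}$ for all $\varphi$ as above. So the distance from $\mathsf s_0$ to the linear space $\{\mathcal L^*\psi/p\}$ is at most $\sqrt{I(\tau')}$. This proves (iii). □

*Proof of Theorem 3.1* For the double exponential kernel, $\int K^2=\int L^2=1/4$. By Theorem 2.5(ii), the limiting relative risk of (2.1) under a local rule $\tau'$ is
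$$\frac{V_m(\tau')}{4\lambda}+\frac{\lambda\eta^2}4 .$$
The constant $V_m$ depends continuously on finitely many moments. Taking $\lambda=\sqrt{V_m(\tau)}/\eta$, then $j\to\infty$, and then $m\to\infty$ gives the upper bound in (3.2).

It remains to prove the first assertion. Take $\tau'$, $\psi$ and $\tau_\theta$ from Lemma A.4. If $V(\tau)=0$, take $\psi=0$; only Step 1 is then needed. Put $\ell=\sqrt\delta$ and $\vartheta_t=\eta W'_{t\wedge T}$, and extend $X$ beyond $T$ with $\sigma^2=e^\vartheta$. Fix a Lipschitz function $g$ supported in $[-A,A]$, with $g(0)>0$ and $\int g'^2=\eta^2$. Let $t^*=\bar t-(A+1)\ell$.

*Step 1: The scheme.* Given $t_{i-1}$, set $v_i=\sigma^2_{t_{i-1}\wedge t^*}$. Let $\theta_i$ be $\log(\sigma^2_{t_{i-1}}/v_i)$, clipped to $[-\theta_0,\theta_0]$. Define a clock $a_i(\cdot)$ and a Brownian motion $B^i$ by
$$a_i(t)=\int_0^t\frac{\sigma^2_{t_{i-1}+\delta r}}{v_i}\,dr,\qquad B^i_{a_i(t)}=\frac{X_{t_{i-1}+\delta t}-X_{t_{i-1}}}{\sqrt{\delta v_i}} .$$
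Apply the rule $\tau_{\theta_i}$ to $(B^i,U_i)$, obtaining a value $A_i$. Put $t_i=t_{i-1}+\delta a_i^{-1}(A_i)$, and cut the resulting sequence at $T$. The clock is adapted, so these are stopping times.

Let $\mathcal G_i$ be generated by the whole path of $W'$, by $U_1,\dots,U_i$, and by $W$ stopped at $t_i$. Given $\mathcal G_{i-1}$, the pair $(Y_i/\sqrt{v_i},D_i)$ has density
$$a_i'(t)\,p_{\theta_i}(x,a_i(t)).\tag{A.7}$$
On $\{\sup|\vartheta|\le C\}$, the derivative $a_i'$ is bounded above and away from zero. Uniformly over $t_{i-1}\in J_n$, we have $\theta_i\to0$, $v_i\to c$, and $a_i'\to1$ locally uniformly. By Lemma A.3, Assumption 2.3 holds with local rule $\tau'$. For small $\varepsilon$, the scheme belongs to $\mathcal S_j(\tau)$.

*Step 2: Reduction to one parameter.* Put
$$g_n(t)=\sqrt\ell\,g\big((t-\bar t)/\ell\big),\qquad Z=\eta^{-1}\int g_n'\,dW' .$$
Then $Z$ is standard normal and independent of $\vartheta^\perp=\vartheta-Zg_n$. Let $t^{**}$ be the first observation time at or after $t^*$. Fix $\varepsilon'>0$, and consider the event on which:

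- $t^{**}\le t^*+\ell$;
- $\sup|\vartheta^\perp|\le C'$;
- the oscillation of $\vartheta^\perp$ on $[t^*,\bar t+(A+1)\ell]$ is at most $\ell^{1/4}$.

For large $C'$ and $n$, this event has probability at least $1-\varepsilon'$. Since $g_n$ vanishes up to $t^*+\ell$, the event and, on it, the data up to $t^{**}$ are independent of $Z$. We condition on them and on $\vartheta^\perp$.

Only the observations with $t^{**}\le t_{i-1}<\bar t+A\ell$ now have conditional laws that depend on the value $z$ of $Z$. Later observations are a randomization of these. The cut at $T$ affects the relevant observations with vanishing probability, and it can be ignored because the loss is bounded.

*Step 3: Fisher information.* All estimates in this step are uniform over the conditioning and over $z$ in a compact set. For large $n$ the clipping is inactive, and
$$\partial_z\theta_i=g_n(t_{i-1}),\qquad\partial_z\log a_i'(t)=g_n(t_{i-1}+\delta t)=g_n(t_{i-1})+O(\ell^{3/2}t).$$
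Differentiating the logarithm of (A.7) gives the conditional score
$$g_n(t_{i-1})\Big(1+\frac{t\,\partial_tp_{\theta_i}+\mathcal L^*\psi}{p_{\theta_i}}\Big)+O\Big(\ell^{3/2}\,t\Big(1+\Big|\frac{t\,\partial_tp_{\theta_i}}{p_{\theta_i}}\Big|\Big)\Big),$$
evaluated at $(x,t)=(Y_i/\sqrt{v_i},A_i)$. We have $\theta_i\to0$ and $|g_n|\le C\sqrt\ell$. By Lemma A.4(i), the conditional second moment of this score is
$$g_n(t_{i-1})^2\big(\pi'(\mathsf s_\psi^2)+o(1)\big)+O(\ell^2).$$
These bounds justify differentiating the integral of (A.7), so the scores are martingale differences. By Lemma A.3(i), their expected number is $O(\ell/\delta)=O(1/\ell)$.

The Lipschitz constant of $g_n^2$ is bounded. Hence
$$\mathrm E\sum_ig_n(t_{i-1})^2\Delta_i=\int g_n^2+O\Big(\mathrm E\sum_i\Delta_i^2\Big)=\delta\int g^2+O(\delta\ell).$$
Also, $\mathrm E_{i-1}\Delta_i=\delta(\mathrm E\tau'+o(1))$. The total Fisher information therefore satisfies
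$$\mathcal I_n(z)\longrightarrow\frac1{V'}\int g^2,\qquad V'=\frac{\mathrm E\tau'}{\pi'(\mathsf s_\psi^2)} .$$

*Step 4: The risk.* Choose a smooth cutoff $\chi$ such that the probability density $\varpi\propto\chi^2\gamma_1$ has compact support, satisfies $\gamma_1\ge(1-\varepsilon')\varpi$, and has Fisher information $\mathcal I(\varpi)\le1+\varepsilon'$. Put
$$\widehat z=\frac{\log\widehat c_n-\vartheta^\perp_{\bar t}}{\sqrt\ell\,g(0)},$$
with $\log\widehat c_n=-\infty$ when $\widehat c_n\le0$. Up to a factor $1+o(1)$, the loss is at least $\big(g(0)^2(\widehat z-z)^2\big)\wedge M$. Clip $\widehat z$ to an interval containing the support of $\varpi$. This can only reduce the loss, and for large $M$ it makes the truncation inactive.

The van Trees inequality [10] bounds the mean square error under the prior $\varpi$ from below by $1/(\mathcal I(\varpi)+\int\mathcal I_n\varpi)$. Letting $n\to\infty$, $M\to\infty$ and $\varepsilon'\to0$, we obtain
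$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_{n,M}\ge\frac{g(0)^2}{\eta^{-2}\int g'^2+\int g^2/V'} .$$
The right side is unchanged when $g$ is multiplied by a constant. For $g(u)=e^{-\eta|u|/\sqrt{V'}}$ it equals $\eta\sqrt{V'}/2$, and compactly supported functions approach this value. By Lemma A.4(iii), we can choose $\varepsilon$ and $\psi$ so that $V'$ exceeds any prescribed number smaller than $V(\tau)$. This completes the proof. □

We turn to barriers, and first record a continuity property. Fix $b\in\mathcal B$ and $s\in(0,1]$. For each path, at most one real $\theta$ satisfies $\max_{t\le s}(B_t+\theta t-b(t))=0$. By the Cameron–Martin theorem, this event has probability zero at $\theta=0$. The same holds for $-B$.

Applying this to all rational $s$ shows that, almost surely, the exit time and position are continuous under uniform perturbations of the barrier and the path. In particular, $b\mapsto I(\tau_b)$ is a supremum of continuous functions, so it is lower semicontinuous.

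**Lemma A.5** *Let $b\in\mathcal B$ be smooth, and let $\varphi\in C_c^\infty(0,1)$ satisfy $|\varphi|\le1$. Then $F(v)=\mathrm E\varphi(\tau_{b/\sqrt v})$ is differentiable on $(0,\infty)$, and*
$$|vF'(v)|\le\sqrt{I(\tau_{b/\sqrt v})} .$$

*Proof* By rescaling $b$, it suffices to consider $v=1$. Extend $b$ smoothly and positively beyond $[0,1]$, and put $\mathcal D=\{(x,t):|x|\le b(t),\ 0\le t\le1\}$.

Let $h$ solve $\mathcal Lh=0$ in $\{|x|<b(t)\}$, with lateral boundary values $\varphi(t)$ and with $h=0$ for $t\ge1$. The boundary and the data are smooth and compatible, so $h$ is smooth up to the boundary [7, Chap. 3].

Apply Itô's formula to $h(\sqrt vB_t,t)$:
$$F(v)-F(1)=\frac{v-1}2\,\mathrm E\int_0^{\tau_{b/\sqrt v}}\partial_x^2h(\sqrt vB_t,t)\,dt .$$
Continuity of exit times gives $F'(1)=-\mathrm E\int_0^{\tau_b}\partial_th\,dt$. Since $\partial_th(B_t,t)$ is a martingale up to $\tau_b$, this equals $\pi(\dot h)$.

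We may assume $I(\tau_b)<\infty$. By the Riesz theorem, there is a centered $\mathsf s\in L^2(\pi)$, of norm $\sqrt{I(\tau_b)}$, such that the distribution
$$\mathcal N(\phi)=\pi(\dot\phi-\mathsf s\phi)$$
annihilates all heat polynomials. It is supported in $\mathcal D$, so it also annihilates each $e^{zx-z^2t/2}$. We need to show that $\mathcal N(h)=0$. This is a Runge-type statement as in [14], and we give a direct proof.

Let $u$ be the convolution of $\mathcal N$ with $\gamma_t(x)1_{\{t>0\}}$, so that $\mathcal L^*u=\mathcal N$. For $|x'|>\max_{[0,1]}b$ and $z>0$,
$$\int e^{-z^2t'/2}u(x',t')\,dt'=z^{-1}\mathcal N\big(e^{-z|x'-x|-z^2t/2}\big)=0 .$$
Thus $u(x',\cdot)=0$ for these $x'$. Outside $\mathcal D$, the function $u$ solves the heat equation, so it is analytic in space. Every point outside $\mathcal D$ lies on a spatial half-line that avoids $\mathcal D$. Hence $u=0$ outside $\mathcal D$.

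If $\mathcal L\phi=0$ on a neighborhood of $\mathcal D$, take a cutoff $\chi$ supported in that neighborhood and equal to one near $\mathcal D$. Then
$$\mathcal N(\phi)=-\langle u,\mathcal L(\chi\phi)\rangle=0 .$$
This applies to the solution $h^\varepsilon$ of the same boundary problem with $b+\varepsilon$ in place of $b$. After the domains are flattened, the Schauder estimates [7, Chap. 3] hold uniformly in $\varepsilon$. By compactness and uniqueness, $h^\varepsilon\to h$ in $C^1(\mathcal D)$.

Hence $\mathcal N(h)=0$, and $|F'(1)|=|\pi(\mathsf sh)|\le\sqrt{I(\tau_b)}$, because $|h|\le1$. □

*Proof of Theorem 3.2* (i) The sets $\{b:I(\tau_b)>A\}$ are open, and $\mathcal B$ is a Baire space. It suffices to prove that each of them is dense. Fix a smooth $b_0\in\mathcal B$, and let $\widetilde B$ be a Brownian motion independent of $B$. Put $b^*=b_0+\widetilde B$.

We first show that the time at which $\sqrt vB$ hits $b^*$ identifies $v$. Whenever the limit exists, define
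$$\Psi(b,t)=\lim_{\varepsilon\downarrow0}\frac1{\log(1/\varepsilon)}\int_\varepsilon^t\frac{b(t-r)-b(t)}{r^{3/2}}\,dr .$$
Let $\varrho$ be the first zero of $\Xi=b^*-\sqrt vB$. We claim that
$$\Psi(b^*,\varrho)=\sqrt{\frac{8}{\pi(1+v)}}\qquad\text{a.s. on }\{\varrho<1\}.\tag{A.8}$$
In (A.8) and its proof, $\pi$ is the number.

By the Cameron–Martin theorem, we may take $b_0$ constant. Then
$$\widetilde B=\frac{\Xi-b_0}{1+v}+\widetilde N,$$
where $\widetilde N$ is a multiple of a Brownian motion independent of $\Xi$. Williams' theorem [22] states that Brownian motion started at a positive level and reversed from its first zero is a three-dimensional Bessel process, run until its last visit to that level. So $\Xi_{\varrho-r}/\sqrt{1+v}$ is such a process. Given $\Xi$, the process $\widetilde N_{\varrho-r}-\widetilde N_\varrho$ is a multiple of a Brownian motion.

Divide these two processes by $\sqrt r$ and use the time variable $\log(1/r)$. They become parts of stationary ergodic processes, with means $\sqrt{8/\pi}$ and $0$. The ergodic theorem gives (A.8). The same conclusion holds with $-B$ in place of $B$.

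Fix $v_1>1$. By (A.8), for almost every path of $\widetilde B$ with $b^*>0$, the laws of $\tau_{b^*}$ and $\tau_{b^*/\sqrt{v_1}}$ are mutually singular on $(0,1)$. Every uniform ball around zero has positive Wiener measure. We can therefore fix such a path with $\|\widetilde B\|_\infty<1$ as small as we wish.

Put $p_*=\mathrm P(|B_1|>\|b_0\|_\infty+1)>0$, so that $\mathrm P(\tau_{b^*}<1)\ge p_*$. By singularity, there is $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and
$$\mathrm E\varphi(\tau_{b^*})-\mathrm E\varphi(\tau_{b^*/\sqrt{v_1}})>p_*/2 .$$
By continuity, this remains true for a smooth $b$ close enough to $b^*$. Lemma A.5 and the mean value theorem give $v\in[1,v_1]$ such that
$$I(\tau_{b/\sqrt v})\ge\Big(\frac{p_*}{2\log v_1}\Big)^2 .$$
For $v_1$ close to one, the right side exceeds $A$, and $b/\sqrt v$ can be taken arbitrarily close to $b_0$. Smooth functions are dense in $\mathcal B$, so (i) follows.

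(ii) The number of observations is finite because $\varsigma_i\ge\sqrt\delta$ and $X$ is uniformly continuous. Assumption 2.3(i) holds because $D_i\le1$.

Since the mesh is at most $\delta$, Itô's formula and Doob's inequality give, after localization,
$$\max_i\Big|\sum_{l\le i}(\Delta X_l)^2-\int_0^{t_i}\sigma_s^2\,ds\Big|=O_p(\sqrt\delta).$$
Consequently, $\max_{t_{i-1}\in J_n}|\varsigma_i-\sigma_{\bar t}|\to0$ in probability.

Let $s_n=\inf J_n$. There are $\varepsilon_n\to0$ such that, with probability tending to one,
$$|\sigma_s-\sigma_{s_n}|\le\varepsilon_n,\qquad|\varsigma_i-\sigma_{s_n}|\le\varepsilon_n,\qquad|\mu_s|\le\delta^{-1/4}$$
for all $s\in[s_n,\sup J_n+\delta]$ and all $t_{i-1}\in J_n$. From the first violation on, replace $\sigma$ and $\varsigma_i$ by $\sigma_{s_n}$, and $\mu$ by zero. This changes the relevant observations with vanishing probability.

After this change, work on the event where $\sigma_{s_n}$ lies in a fixed compact subset of $(0,\infty)$. Given $\mathcal F_{t_{i-1}}$, the path
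$$r\mapsto\frac{X_{t_{i-1}+\delta r}-X_{t_{i-1}}}{\sqrt\delta\,\varsigma_i},\qquad0\le r\le1,$$
differs from a Brownian motion by $o(1)$ in every $L^p$, in the uniform norm and uniformly in $i$. Continuity of the exit time and position gives the condition of Lemma A.3(ii), which proves (ii).

(iii) Take $\ell=\lambda\delta^{1/(1+\Gamma)}$ and put $\epsilon_n=\delta^{\Gamma/(2\Gamma+2)}$. On $\Omega_j$, we have $\|R_n\|_1\le C_j\lambda^{\Gamma/2}\epsilon_n$. By Theorem 2.5(i), the remaining error, divided by $\epsilon_n$, has limiting conditional variance $V_m\sigma_{\bar t}^4/(4\lambda)$.

Given $\varepsilon>0$, choose $j$ large, then $\lambda$ small, and then $m$ large. Since $V_m\downarrow0$ a.s., we obtain
$$\limsup_n\mathrm P\big(|\widehat\sigma^2_{n,m}-\sigma_{\bar t}^2|>\varepsilon\,\epsilon_n\big)<\varepsilon .$$
A diagonal argument completes the proof. □

*Proof of Proposition 4.1* Itô's formula gives $\pi(P_1^2)=\mathrm E\tau$, $\pi(P_1P_2)=\frac23\mathrm EB_\tau^3$ and $\pi(P_2^2)=\frac23\mathrm EB_\tau^4$. Together with $d=(0,1)^\top$, this proves (i). With (A.4), it also gives the value of $V_{\rm RV}$.

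If $\tau$ is independent of $B$, then $G$ is diagonal and $d_k=0$ for $k\ne2$. This proves (ii).

For (iii), restrict the span of $P_0,\dots,P_{2k+1}$ to the lines $x=-a$ and $x=b$. This gives a linear map into the pairs of polynomials in $t$ of degree at most $k$. It is injective because $G$ is invertible, and both spaces have dimension $2k+2$. It is therefore onto. Since $\tau$ has an exponential moment, $\mathbb R\oplus\mathcal H$ is dense in $L^2(\pi)$.

Let $q_\pm$ be the exit time densities on the two lines. At variance $e^\theta$ they become $e^\theta q_\pm(e^\theta t)$, so the score is $\mathsf s=\partial_t(tq_\pm)/q_\pm$. The image and eigenfunction expansions of $q_\pm$ give $|\mathsf s|\le C(t+1/t)$, so $\mathsf s\in L^2(\pi)$. Integration by parts gives $\pi(h\mathsf s)=\pi(\dot h)$. By density, $I(\tau)=\pi(\mathsf s^2)$.

For $a=1$, the Cauchy–Schwarz inequality gives
$$I(\tau)\ge\frac{(\mathrm E[\tau e^{-\tau}])^2}{\operatorname{Var}(e^{-\tau})} .$$
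The right side has a positive limit as $b\to\infty$, because $\tau$ tends to the hitting time of $-1$. Since $\mathrm E\tau=b$, we get $V=O(b)$. On the other hand, (i) gives $V_2=\frac23b+\frac29(b-1)^2$. □
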